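\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}
\title{Community detection and the weak Ramanujan property\\on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods on sparse graphs rely on the absence of spurious large eigenvalues. Massouli\'e~\cite{Mas} proved such a \emph{weak Ramanujan property} for the matrix of self-avoiding paths in the stochastic block model, and asked how widely it holds. His proof, like its successors, uses the fact that the graph looks locally like a tree.

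We prove a weak Ramanujan property for \emph{every} graph of bounded degree and \emph{every} symmetric matrix of bounded range whose entries are bounded local functions of independent random variables. Up to $\eps$, the largest eigenvalue is accounted for by two kinds of test vectors: those supported on $O(\log n)$ nodes, and those whose coordinates are fixed functions of the variables within a bounded distance. The bound is sharp for homogeneous models. No assumption is made on cycles or expansion, and the proof counts no paths. It shows that an outlier of one sample can be carried to an independent sample by a local linear map.

We derive two consequences. On any bounded-degree expander, if some gauge-covariant local matrix built from noisy edge measurements has a robust outlier, then communities can be detected in polynomial time at any lower noise level. Moreover, every finitely generated residually finite group, $SL_4(\mathbb Z)$ included, has an extension by an elementary abelian $2$-group that admits strongly convergent representations by signed permutation matrices.
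\end{abstract}

\section{Introduction}
\subsection{Background}
Community detection is the task of recovering hidden labels of the nodes of a graph from noisy information on pairs of nodes. For the sparse stochastic block model with two communities, Decelle et al.~\cite{DKMZ} predicted that it is feasible exactly above the Kesten--Stigum threshold. This was confirmed by Mossel, Neeman and Sly~\cite{MNS1,MNS2} and by Massouli\'e~\cite{Mas}.

Massouli\'e works with a matrix that counts self-avoiding paths. Its two leading eigenvectors are close to vectors whose coordinates are statistics of the labeled neighborhoods. Its other eigenvalues are not much larger than the local geometry forces them to be. He called this the weak Ramanujan property, and ended his paper by asking how far such spectral separation extends.

It has since been established for the non-backtracking matrix~\cite{BLM,SM2}, the distance matrix~\cite{SM1}, graph powers~\cite{ABRS} and the Bethe Hessian~\cite{DM}. In parallel, Friedman's theorem~\cite{Fr} has grown into the theory of strong convergence~\cite{BC,CGTV}, which treats all polynomials in random permutations at once; see~\cite{Bor,Mag} for surveys. In these results the graph itself is random, and its local limit is a tree or the Cayley graph of a specific group.

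Less is known when the graph is given and only the data on it are random. Bilu and Linial~\cite{BL} bounded the norm of suitable edge signings up to logarithmic factors in the degree. Mohanty, O'Donnell and Paredes~\cite{MOP} obtained the sharp bound for random signings of regular graphs in which balls of radius $\gg(\log\log n)^2$ contain at most one cycle. Matrix concentration inequalities~\cite{BvH,BrvH} allow arbitrary graphs, but are sharp only when degrees grow with $n$.

The difficulty is that neighborhoods of bounded radius determine only the limiting distribution of the eigenvalues. They say nothing about a single eigenvector spread over the whole graph. To rule one out, the trace method counts closed walks of logarithmic length, and no such count is available on a general graph with many short cycles.

\subsection{Main results}
Let $G$ be a graph on a set $V$ of $n$ nodes, with degrees at most $D\ge2$. We write $d(u,v)$ for its distance and $B(v,t)$, $B(U,t)$ for balls around nodes and sets, so that $|B(v,t)|\le D^{t+1}$. Let $\omega=(\omega_v)_{v\in V}$ be independent random variables with values in standard Borel spaces. They need not be identically distributed.

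A real symmetric matrix $H=H(\omega)$ indexed by $V$ is \emph{local} if $|H_{uv}|\le1$, if $H_{uv}=0$ whenever $d(u,v)>1$, and if row $u$ depends only on the restriction of $\omega$ to $B(u,1)$. Matrices with bounded entries and any bounded range reduce to this case, after rescaling and replacing $G$ by one of its powers. Variables carried by edges can be assigned to an endpoint. Thus path counts of fixed length, in a block model obtained by subsampling $G$, are covered.

We write $|x|$ for the Euclidean norm, $\lambda_1$ for the largest eigenvalue, and $H[U]$ for the principal submatrix on $U$. A random vector $\varphi=\varphi(\omega)$ is \emph{$r$-local} if each $\varphi_v$ is a square-integrable function of the restriction of $\omega$ to $B(v,r)$. Define
\[
\Lambda_r=\sup_{\varphi\ r\text{-local}}\frac{\EE\ip{\varphi}{H\varphi}}{\EE|\varphi|^2},
\qquad
\lambda^{(m)}(H)=\max_{|U|\le m}\lambda_1(H[U]).
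\]
The number $\Lambda_r$ is deterministic and non-decreasing in $r$. When the variables take a bounded number of values, it is the top eigenvalue of an explicit matrix of dimension $O(n)$. Local vectors play the role of Massouli\'e's neighborhood statistics, while $\lambda^{(m)}$ records localized eigenvectors. Our main result is that there is no third source of large eigenvalues.

\begin{theorem}\label{main}
For all $D$ and $\eps>0$ there exist $r,C,c>0$ such that the following hold for every graph with degrees at most $D$ and every local matrix $H$ on it.

(i) For all $m\ge1$,
\[
\PP\left(\lambda_1(H)>\max\{\Lambda_r,\lambda^{(m)}(H)\}+\eps\right)\le Cne^{-cm}.
\]

(ii) With probability at least $e^{-\eps n}$, one has $\lambda_1(H)\le\Lambda_r+\eps$.

(iii) Suppose that the $\omega_v$ are i.i.d.\ and take each of their values with probability at least $p_0>0$, and that $H$ is equivariant under a transitive group of automorphisms of $G$. Then $\lambda_1(H)\ge\Lambda_r-\eps$ with probability at least $1-e^{-c'n}$, where $c'=c'(D,\eps,p_0)>0$.
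\end{theorem}

In the setting of (iii), taking $m$ of order $\log n$ thus determines $\lambda_1(H)$ up to $\eps$ with high probability. The order $\log n$ cannot be lowered. Indeed, in a randomly signed disjoint union of regular expanders of large girth, each on a small multiple of $\log n$ nodes, some component typically has only positive signs.

The theorem also controls gaps inside the spectrum. Apply (i) to $-(H-\lambda)^2$ for $\lambda$ in a fine grid, and enlarge $r$. With high probability, every eigenvalue $\lambda$ of $H$ then admits either a unit vector $x$ on $O(\log n)$ nodes with $|(H-\lambda)x|\le\eps$, or a non-zero $r$-local $\varphi$ with $\EE|(H-\lambda)\varphi|^2\le\eps^2\EE|\varphi|^2$, where $\lambda$ is held fixed in the expectation.

\paragraph{Community detection.}
Consider the censored block model~\cite{ABBS} on $G$. The labels $\sigma_v$ are independent uniform signs. On each edge we observe $Y_{uv}=\sigma_u\xi_{uv}\sigma_v$, where the $\xi_{uv}$ are independent signs with mean $\theta$. We call $\theta$ the \emph{strength} of the observations. A sign vector $g\in\{\pm1\}^V$ is identified with a diagonal matrix, and acts on edge signings by $(gyg)_{uv}=g_uy_{uv}g_v$.

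A symmetric matrix $M(y)$ is \emph{covariant of range $t$} if its entries are bounded by $1$ and vanish beyond distance $t$, if row $u$ depends only on the signs of the edges within $B(u,t)$, and if $M(gyg)=gM(y)g$ for all $g$. Examples are the signed adjacency matrix, signed path counts, the Bethe Hessian, and matrices of posterior correlations computed in bounded neighborhoods. Let
\[
\rho_L(M)=\max_{v,\,y}\lambda_1\big(M(y)[B(v,L)]\big).
\]
For a sequence $M_n$ of covariant matrices of fixed range, on graphs $G_n$ with $n$ nodes, the Ramanujan bound is $\rho=\sup_L\limsup_n\rho_L(M_n)$. The sequence has a \emph{robust outlier} at $\theta$ if there is $\eps>0$ such that for all large $n$, with probability at least $\eps$,
\begin{equation}\label{robust}
\lambda_1\big(M_n(Y)[U]\big)\ge\rho+\eps\quad\text{for all $U$ with }|U|\ge(1-\eps)n.
\end{equation}
This concerns eigenvalues only. It assumes nothing about the number of outliers or about their correlation with $\sigma$.

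\begin{theorem}\label{detect}
Let $G_n$ have bounded degrees and Laplacian spectral gap at least $g_0>0$. Suppose that some sequence $M_n$ of covariant matrices of fixed range has a robust outlier at $\theta\in(0,1)$. Then for every $\theta'\in(\theta,1)$ there are $c>0$ and a randomized polynomial-time algorithm which, given $G_n$, the map $M_n$ and observations of strength $\theta'$, returns $\hat\sigma\in\{\pm1\}^V$ with $|\ip{\sigma}{\hat\sigma}|\ge cn$ with high probability.
\end{theorem}

On $D$-regular expanders of diverging girth, this criterion gives the Kesten--Stigum threshold. For the signed count of self-avoiding paths of length $\ell$, one has $\rho\le(\ell+1)(D-1)^{\ell/2}$, while the Rayleigh quotient of $\sigma$ tends to $\theta^\ell D(D-1)^{\ell-1}$. So there is a robust outlier for large $\ell$ when $(D-1)\theta^2>1$. Below that value, detection is impossible~\cite{AB,PW}. Theorem~\ref{detect} applies however many short cycles the graph has.

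\paragraph{Strong convergence.}
For an element $a$ of a complex group algebra, let $\|a\|_\reg$ be its norm in the regular representation. Finite-dimensional unitary representations $\pi_j$ \emph{converge strongly} if $\|\pi_j(a)\|\to\|a\|_\reg$ for all $a$. This is the Ramanujan property for all elements of the group algebra at once.

\begin{theorem}\label{groups}
Let $\Gamma=\mathsf F/\mathsf N$ be residually finite, with $\mathsf F$ free of finite rank. Let $\mathsf N^2$ be the subgroup generated by the squares of elements of $\mathsf N$. Then $\tilde\Gamma=\mathsf F/\mathsf N^2$ has a strongly convergent sequence of representations by signed permutation matrices.
\end{theorem}

The kernel $\mathsf N/\mathsf N^2$ of $\tilde\Gamma\to\Gamma$ is an elementary abelian $2$-group. The extension cannot be dispensed with: Magee and de la Salle~\cite{MdlS} showed that $SL_4(\mathbb Z)$ has no strongly convergent sequence of finite-dimensional unitary representations.

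\subsection{Paper organization}
Section~\ref{sec:2} states two intermediate results and deduces parts (i) and (ii) of Theorem~\ref{main} from them. Section~\ref{sec:3} proves the main one, a transport theorem for outliers. Section~\ref{sec:4} analyzes local vectors for covariant matrices and proves Theorems~\ref{detect} and~\ref{groups}. Section~\ref{sec:5} concludes. The remaining proofs are in the Appendix.

\section{Proof structure}\label{sec:2}
Suppose that $H(\omega)$ has an eigenvector whose eigenvalue exceeds those of all balls of a large radius. We want to manufacture a local vector from it. To do so we draw an independent sample $\omega'$, and record at each node $v$ how the eigenvector responds when $\omega$ is replaced by $\omega'$ near $v$ only. For fixed $\omega$ the result is a local function of $\omega'$. We show that it has the same Rayleigh quotient for $H(\omega')$ as the eigenvector had for $H(\omega)$.

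Several ingredients are borrowed. We use symmetrization, Maurey's sampling argument~\cite{Pis}, and a union bound over connected sets combined with the local lemma, as in Bilu and Linial~\cite{BL}. The idea that spectrum outside the regular representation carries little entropy appears in work of Hayes~\cite{Hay}. Local resampling is central, in a different form, to the analysis of random regular graphs in~\cite{HMY}.

For $N\subset V$ and $k\ge1$, let $\ZZ(N,k)$ be the set of $z\in[-1,1]^V$ whose support lies in $N$ and has at most $k$ elements. Let $e_v$ denote the coordinate vectors.

\begin{theorem}\label{transport}
Let $h:\RR\to\RR$ be smooth and let $\delta>0$. There exist $r\ge1$, a polynomial $p$ and $c>0$, depending only on $(D,h,\delta)$, with the following property. Let $H$ be local, and assume that for some $\kappa\in(0,1]$ and $L\ge1$,
\begin{equation}\label{hyp}
\max_v|h(H)e_v|\le\kappa\ \text{ a.s.},\qquad |N|\le Lk,\qquad\kappa\log(eL/\kappa)\le c.
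\end{equation}
Let $\omega'$ be an independent copy of $\omega$, and let $\omega^v$ equal $\omega'$ on $B(v,r)$ and $\omega$ elsewhere. For $z\in\RR^V$ set
\begin{equation}\label{defphi}
\psi=h(H(\omega))z,\qquad\varphi_v=\big(p(H(\omega^v))z\big)_v.
\end{equation}
Then with probability at least $1-c^{-1}e^{-ck}$, simultaneously for all $z\in\ZZ(N,k)$,
\begin{equation}\label{concl}
\big||\varphi|^2-|\psi|^2\big|\le\delta k,\qquad
\big|\ip{\varphi}{H(\omega')\varphi}-\ip{\psi}{H(\omega)\psi}\big|\le\delta k.
\end{equation}
\end{theorem}

The statement remains true if $c$ is decreased. For $z\in\ZZ(N,k)$, the entries of $\varphi$ are always bounded by a constant and vanish beyond distance $\deg p$ from the support of $z$. Hence $|\varphi|^2=O(k)$.

We shall use functions with $0\le h\le1$ and $h=1$ on some half-line $[\mu,\infty)$. Then $(x-\mu)h(x)^2\ge x-\mu$ for all $x$, so that (\ref{concl}) implies
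\begin{equation}\label{excess}
\ip{\varphi}{(H(\omega')-\mu)\varphi}\ge\ip{z}{(H(\omega)-\mu)z}-(1+|\mu|)\delta k.
\end{equation}

The second result is deterministic, and is proved in the Appendix. It verifies the first condition in (\ref{hyp}), and replaces an eigenvector by a bounded vector lying in one of few sets $N$. Call a set \emph{$t$-connected} if it is non-empty and becomes connected when nodes at distance at most $t$ are joined.

\begin{proposition}\label{witness}
Let $H$ be any realization of a local matrix. Let $\eps\in(0,1)$, $K=e^{D/\eps}$, $\gamma=\eps/K^2$ and $\beta=1+\eps/(2D+3)$.

(a) There is $z\ne0$ with $\ip{z}{Hz}\ge(\lambda_1(H)-\eps)|z|^2$, whose non-zero entries have modulus in $[1/K,1]$.

Assume further that $\lambda_1(H[B(v,\ell)])\le\lambda\le D+2$ for all $v$, where $\ell\ge D/\eps$ is an integer.

(b) If $|h|\le1$ and $h=0$ on $(-\infty,\lambda+\eps]$, then $|h(H)e_v|\le\beta^{-\ell}$ for all $v$.

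(c) If $m\le\beta^\ell$, then $\lambda^{(m)}(H)\le\lambda+\eps$.

(d) If $\lambda_1(H)>\lambda+5\eps$, there are an integer $k\le n$, a $(6\ell+1)$-connected set $Z$ with $|Z|\le\beta^{-\ell}k$, and $z\in\ZZ(B(Z,3\ell),k)$ such that $\ip{z}{(H-\lambda-2\eps)z}\ge\gamma k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}, parts (i) and (ii)]
We take $\eps<1$ and prove the eigenvalue bounds with $6\eps$ in place of $\eps$. Note first that almost surely
\begin{equation}\label{ball}
\lambda_1(H[B(v,t)])\le\Lambda_{2t+1}\quad\text{for all }v,t.
\end{equation}
Otherwise a top unit eigenvector of $H[B(v,t)]$, multiplied by the indicator that (\ref{ball}) fails for this ball, would be a $(2t+1)$-local vector contradicting the definition of $\Lambda_{2t+1}$.

\emph{Choice of constants.} Let $\lambda$ range over the finite grid $\eps\mathbb Z\cap[-D-2,D+2]$. For each $\lambda$ put $\mu=\lambda+2\eps$, and fix a smooth $h$ with values in $[0,1]$, equal to $0$ on $(-\infty,\lambda+\eps]$ and to $1$ on $[\mu,\infty)$. Apply Theorem~\ref{transport} with $\delta=\gamma/(2D+10)$. Let $r_0$ be the largest radius and $c$ the smallest constant so obtained. Put $\kappa=\beta^{-\ell}$ and $L=D^{3\ell+1}$, where $\ell\ge D/\eps$ is so large that
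\[
\kappa\log(eL/\kappa)\le c,\qquad\kappa\log(2eD^{6\ell+2})\le c/4.
\]
Call $(k,Z)$ \emph{admissible} if $k\le n$ and $Z$ is $(6\ell+1)$-connected with $|Z|\le\kappa k$. In a graph with degrees at most $\Delta$, at most $(e\Delta)^j$ connected sets of size $j$ contain a given node. So for each $k$, at most $e^{ck/4}$ admissible sets contain a given node. Let $\BB_\lambda(k,Z)$ be the event that some $z\in\ZZ(B(Z,3\ell),k)$ satisfies $\ip{z}{(H(\omega)-\mu)z}\ge\gamma k$.

\emph{Probability of one event.} We claim that if $r\ge\max(r_0,2\ell+1)$ and $\lambda\ge\Lambda_r$, then for admissible $(k,Z)$,
\begin{equation}\label{oneevent}
\PP(\BB_\lambda(k,Z))\le C_1e^{-ck},\qquad C_1=C_1(D,\eps).
\end{equation}
Conditions (\ref{hyp}) hold with $N=B(Z,3\ell)$, by (\ref{ball}) and Proposition~\ref{witness}(b). On $\BB_\lambda(k,Z)$ choose $z$ as a measurable function of $\omega$, define $\varphi$ by (\ref{defphi}), and set $X=\ip{\varphi}{(H(\omega')-\mu)\varphi}$.

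For fixed $\omega$, the vector $\varphi$ is an $r$-local function of $\omega'$. As $\mu\ge\Lambda_r$, this gives $\EE(X\mid\omega)\le0$. Since $|X|\le C_0k$ for a constant $C_0(D,\eps)$, it follows that
\[
\PP(X<\gamma k/2\mid\omega)\ge\frac{\gamma}{\gamma+2C_0}\quad\text{on }\BB_\lambda(k,Z).
\]
By (\ref{excess}), however, $X<\gamma k/2$ can occur only when (\ref{concl}) fails. That has probability at most $c^{-1}e^{-ck}$, which proves (\ref{oneevent}).

\emph{Part (i).} Suppose that $\lambda_1(H)>\max\{\Lambda_r,\lambda^{(m)}(H)\}+6\eps$. Let $\lambda$ be the least grid point that is at least this maximum. By (\ref{ball}) and Proposition~\ref{witness}(d), some admissible event $\BB_\lambda(k,Z)$ occurs. Its vector $z$ has Rayleigh quotient above $\lambda^{(m)}(H)$, so $k>m$. For each grid point, the union of these events has probability at most $\sum_{k>m}ne^{ck/4}C_1e^{-ck}$. This gives (i).

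\emph{Part (ii).} Let $m$ be a large constant, and take $r\ge\max\{r_0,2(6\ell+1)m+1\}$. Let $\lambda$ be the least grid point with $\lambda\ge\Lambda_r$. If $k\le m$, then $B(Z,3\ell)$ lies in a ball of radius $(6\ell+1)m$, and $\BB_\lambda(k,Z)$ has probability zero by (\ref{ball}).

Give each admissible event with $k>m$ the weight $x=e^{-ck/2}$. The events whose set contains a given node have total weight at most $\tau_m=\sum_{k>m}e^{-ck/4}$. The event $\BB_\lambda(k,Z)$ depends only on the variables in $B(Z,3\ell+1)$. So the events that share a variable with it have total weight at most $D^{6\ell+3}k\tau_m$, which is at most $ck/8$ for large $m$. Taking the product over the weights $x'$ of these events, we get, again for large $m$,
\[
x\prod(1-x')\ge e^{-3ck/4}\ge C_1e^{-ck}\ge\PP(\BB_\lambda(k,Z)).
\]
This is the hypothesis of the Lov\'asz local lemma~\cite{AS}. Hence no event occurs, with probability at least $\prod(1-x)\ge e^{-2n\tau_m}\ge e^{-\eps n}$, where the product is now over all events. In that case Proposition~\ref{witness}(d) gives $\lambda_1(H)\le\lambda+5\eps\le\Lambda_r+6\eps$.
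\end{proof}

\section{Resampling and transport of outliers}\label{sec:3}
This section proves Theorem~\ref{transport}. For a smooth function $g$, let $\|g\|_*$ be the maximum of $|g^{(j)}(x)|$ over $0\le j\le3$ and $|x|\le D+2$. Polynomials are dense for this seminorm. We need the following stability estimate, proved in the Appendix. Its constant does not depend on the number $q$ of perturbations.

\begin{lemma}\label{stab}
Let $V_1,\dots,V_q$ be disjoint subsets of $V$. For each $a$, let $\omega^{(a)}$ be a configuration that agrees with $\omega$ outside $B(V_a,R)$. Then for all smooth $g$ and all $z$,
\begin{align}
\sum_a\big|g(H(\omega^{(a)}))z-g(H(\omega))z\big|^2&\le C\|g\|_*^2|z|^2,\label{stab1}\\
\sum_a\sum_{u\in B(V_a,1)}\big(g(H(\omega^{(a)}))z\big)_u^2&\le C\|g\|_*^2|z|^2,\label{stab2}
\end{align}
where $C$ depends only on $D$ and $R$.
\end{lemma}

We first reduce to fair signs. Let $\omega^+,\omega^-$ be independent copies of $\omega$, and let $s$ be independent of them and uniform on $\{\pm1\}^V$. Put $\omega(s)_v=\omega_v^{s_v}$. Then $(\omega(s),\omega(-s))$ has the law of $(\omega,\omega')$. We condition on $(\omega^+,\omega^-)$ and write $H(s)$ for $H(\omega(s))$. Almost surely, the first bound in (\ref{hyp}) holds for all $s$.

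Let $s^S$ denote $s$ with the signs in $S$ flipped. The hybrid configuration $\omega^v$ then corresponds to $s^{B(v,r)}$.

Fix $R\ge1$ and call $B_v=B(v,R)$ the \emph{block} of $v$. For $t\in\{\pm1\}^{B_v}$, let $s[t]$ be $s$ with its values on $B_v$ replaced by $t$. The \emph{response} at $v$ is the array
\[
F_v(t,u)=\big(h(H(s[t]))z\big)_u,\qquad t\in\{\pm1\}^{B_v},\ u\in B(v,1).
\]
For fixed $z$, the response $F_v$ is independent of the signs $s|_{B_v}$. The next result says that they look independent even when $z$ is chosen after seeing $s$.

\begin{proposition}\label{resample}
Given $D,h,R$ and $\delta>0$, there is $c>0$ such that the following holds under (\ref{hyp}). For each $v$ and $t\in\{\pm1\}^{B_v}$, let $Q_v(t,\cdot)$ be a fixed quadratic form of norm at most $1$ on the space of responses at $v$. Let $\bar Q_v$ be its average over $t$. With probability at least $1-c^{-1}e^{-ck}$, all $z\in\ZZ(N,k)$ satisfy
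\begin{equation}\label{dlr}
\Big|\sum_v\big[Q_v(s|_{B_v},F_v)-\bar Q_v(F_v)\big]\Big|\le\delta k.
\end{equation}
\end{proposition}

\begin{proof}
Constants $C,C_1$ depend only on $D,h,R$. Let $\eta\in(0,1)$, to be fixed below, and take a polynomial $p$ with $\|h-p\|_*\le\eta$. Define $F^p_v$ like $F_v$, with $p$ in place of $h$. Its entries are bounded by a constant $A=A(p,D)$. Since $|z|^2\le k$, estimate (\ref{stab2}) applied to singletons gives
\begin{equation}\label{Fp}
\sum_v|F_v|^2\le Ck,\qquad\sum_v|F_v-F_v^p|^2\le C\eta^2k.
\end{equation}

\emph{Hiding many blocks at once.} Partition $V$ into color classes $V_1,\dots,V_q$, so that nodes of the same color are at distance more than $2R+\deg p+2$. We may take $q=D^{2R+\deg p+3}$. For each $v$, list the elements of $\{\pm1\}^{B_v}$ as $t_{v,1},\dots,t_{v,J}$, with $J=2^{D^{R+1}}$ and repetitions allowed. Let $s^{a,j}$ be obtained from $s$ by writing $t_{v,j}$ on $B_v$ for every $v\in V_a$. It depends only on the signs outside the blocks of color $a$.

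The coordinate $(p(H(s))z)_u$ depends only on the signs in $B(u,\deg p)$. For $v\in V_a$ and $u\in B(v,1)$, this ball meets no block of color $a$ other than $B_v$. Therefore
\begin{equation}\label{same}
F_v^p(t_{v,j},u)=\big(p(H(s^{a,j}))z\big)_u.
\end{equation}
For $y\in\RR^V$ and $v\in V_a$, define $\tilde F_v^y(t,u)$ by truncating $(h(H(s^{a,j}))y)_u$ to $[-A,A]$, where $j$ is the first index with $t_{v,j}=t$. Truncation can only decrease the distance to $F^p_v(t,u)$. So (\ref{same}), and (\ref{stab2}) applied to $h-p$ and the color classes, give
\begin{equation}\label{tilde}
\sum_v|\tilde F_v^y-F_v^p|^2\le C\eta^2k+2\sum_{a,j}\big|h(H(s^{a,j}))(y-z)\big|^2.
\end{equation}

\emph{Replacing $z$ by a sparse vector.} Fix $s$ and $z$. Draw $y$ with independent coordinates, where $y_u=\operatorname{sign}(z_u)/\kappa$ with probability $\kappa|z_u|$ and $y_u=0$ otherwise. Then $y$ has mean $z$, and its support has expected size at most $\kappa k$. By (\ref{hyp}),
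\[
\EE_y\big|h(H(s^{a,j}))(y-z)\big|^2=\sum_u\operatorname{Var}(y_u)\,\big|h(H(s^{a,j}))e_u\big|^2\le\kappa k.
\]
Let $\mathcal Y$ be the set of vectors with entries in $\{0,\pm1/\kappa\}$ that are supported on at most $3\kappa k$ nodes of $N$. By Markov's inequality, some $y\in\mathcal Y$ makes the last sum in (\ref{tilde}) at most $3qJ\kappa k$. We have $\kappa\le c$, and we require $c\le\eta^2/q$. With (\ref{Fp}), this $y$ satisfies
\[
\sum_v|\tilde F_v^y-F_v|^2\le C\eta^2k,\qquad\sum_v|\tilde F_v^y|^2\le C_1k.
\]
By Cauchy--Schwarz, replacing $F_v$ by $\tilde F_v^y$ changes the sum in (\ref{dlr}) by at most $C\eta k$. We fix $\eta$ so that this is at most $\delta k/2$. This also fixes $p$, $A$ and $q$.

The set $\mathcal Y$ does not depend on $s$ or $z$. Taking $x=\kappa/L\le1$, we bound its size by
\[
|\mathcal Y|\le x^{-3\kappa k}(1+2x)^{|N|}\le\exp\big(3\kappa k\log(eL/\kappa)\big)\le e^{3ck}.
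\]

\emph{Concentration.} Now fix $y\in\mathcal Y$ and a color $a$, and condition on the signs outside the blocks of that color. The arrays $\tilde F_v^y$, $v\in V_a$, are then fixed. The variables
\[
X_v=Q_v(s|_{B_v},\tilde F_v^y)-\bar Q_v(\tilde F_v^y),\qquad v\in V_a,
\]
are independent and centered, and $|X_v|\le2|\tilde F_v^y|^2\le CA|\tilde F_v^y|$. Suppose that $\sum_{v\in V_a}|\tilde F_v^y|^2\le C_1k$, which is the only case we need. Hoeffding's inequality then bounds the conditional probability that $|\sum_{v\in V_a}X_v|>\delta k/(2q)$ by $2e^{-c_1k}$, where $c_1=\delta^2/(Cq^2A^2)$.

The constant $c_1$ does not depend on $\kappa$. A union bound over $y$ and $a$ concludes the proof, provided also $c\le\min\{c_1/4,1/(2q)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{transport}]
Let $\eta\in(0,1)$. Take a polynomial $p_0$ with $\|h-p_0\|_*\le\eta$, and set $r=\deg p_0+1$, $R=r+1$ and $A_v=B(v,r)$. We first prove the result with $h$ in place of $p$. For $u\in B(v,1)$, write
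\[
\varphi^v_u=\big(h(H(s^{A_v}))z\big)_u,\qquad\text{so that}\quad\varphi_v=\varphi_v^v.
\]
We apply Proposition~\ref{resample} to six families of quadratic forms. Their norms are bounded in terms of $D$ and $r$. After rescaling them and decreasing $c$, we may assume that each error in (\ref{dlr}) is at most $\eta^2k$.

The forms $F(t,v)^2$ and $F(t^{A_v},v)^2$ have the same average over $t$. Hence
\begin{equation}\label{t1}
\big||\varphi|^2-|\psi|^2\big|\le2\eta^2k.
\end{equation}
Likewise, the form $\sum_uH_{vu}(t)F(t,v)F(t,u)$ keeps its average when $t$ is replaced by $t^{A_v}$. Row $v$ of $H(s^{A_v})$ equals row $v$ of $H(-s)$. Hence
\begin{equation}\label{t2}
\Big|\sum_{v,u}H_{vu}(-s)\varphi_v\varphi^v_u-\ip{\psi}{H(s)\psi}\Big|\le2\eta^2k.
\end{equation}

It remains to compare $\varphi_u^v$ with $\varphi_u$ for neighbors $u\sim v$. For any function $f$ of uniform signs $t$ and any set $S$, Fourier expansion gives
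\[
\EE\big(f(t^S)-f(t)\big)^2=4\sum_{T:\,|T\cap S|\text{ odd}}\hat f(T)^2\le\sum_{x\in S}\EE\big(f(t^{\{x\}})-f(t)\big)^2.
\]
Of the two forms
\[
\sum_{u\sim v}\big(F(t^{A_v},u)-F(t^{A_u},u)\big)^2
\qquad\text{and}\qquad
\sum_{u\sim v}\ \sum_{x\in A_u\triangle A_v}\big(F(t^{\{x\}},u)-F(t,u)\big)^2,
\]
the first therefore has average at most that of the second. Proposition~\ref{resample} yields
\[
\sum_v\sum_{u\sim v}(\varphi_u^v-\varphi_u)^2\le2\eta^2k+\sum_v\sum_{u\sim v}\ \sum_{x\in A_u\triangle A_v}\big(h(H(s^{\{x\}}))z-h(H(s))z\big)_u^2.
\]
In the last sum $d(u,x)\ge r>\deg p_0$, so flipping $x$ does not affect $(p_0(H(s))z)_u$. We may thus replace $h$ by $g=h-p_0$ there. The sum is then at most
\[
D\sum_x\big|g(H(s^{\{x\}}))z-g(H(s))z\big|^2\le C(D)\eta^2k,
\]
by (\ref{stab1}) with radius $0$.

By (\ref{t1}), $|\varphi|^2\le(\|h\|_*^2+2)k$. So by (\ref{t2}) and Cauchy--Schwarz, both errors in (\ref{concl}) are at most $C(D,h)\eta k$. This constant does not depend on $r$, and we can fix $\eta$ so that both errors are at most $\delta k/2$.

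Finally, by (\ref{stab2}), replacing $h$ by a polynomial $p$ in the definition of $\varphi$ moves $\varphi$ by at most $C(D,r)\|h-p\|_*\sqrt k$. A sufficiently accurate $p$ gives (\ref{concl}).
\end{proof}

\section{Local analysis: covariant matrices}\label{sec:4}
Assign each edge of $G$ to one of its endpoints. If the edge signs are independent, a covariant matrix of range $t$ is then a local matrix on the power graph $G^t$, and the results above apply to it. It remains to understand its local vectors. We treat uniform signs first, and biased signs next.

\subsection{Preliminaries}
In this subsection the edge signs $Y$ are independent and uniform. Loops and parallel edges are allowed.

\begin{lemma}\label{gauge}
If $M$ is covariant of range $t$, then $M(Y)$, viewed as a local matrix on $G^t$, satisfies $\Lambda_r\le\rho_{rt+1}(M)$.
\end{lemma}

\begin{proof}
Expand each coordinate $\varphi_v$ of an $r$-local vector in the monomials $\prod_{e\in T}Y_e$. Let $\partial T$ be the set of nodes of odd degree in the edge set $T$. For $S\subset V$, let $\varphi^S_v$ collect the terms with $\partial T\triangle\{v\}=S$. Then for every sign vector $g$,
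\[
\varphi^S(gYg)=\Big(\prod_{x\in S}g_x\Big)\,g\varphi^S(Y).
\]
Since $gYg$ has the law of $Y$ and $M$ is covariant, both $\EE\ip{\varphi^S}{\varphi^{S'}}$ and $\EE\ip{\varphi^S}{M\varphi^{S'}}$ vanish for $S\ne S'$. So it suffices to treat a single $\varphi^S\ne0$.

As $|\partial T|$ is even, $|S|$ is odd, and $S$ contains some node $x$. If $\varphi_v^S\ne0$, then $S$ lies within distance $rt+1$ of $v$ in $G$. Thus $\varphi^S$ is supported in the ball of radius $rt+1$ around $x$, which gives the bound.
\end{proof}

\begin{corollary}\label{null}
Given $D,t$ and $\eps>0$, there are $L$ and $C$ such that every covariant $M$ of range $t$ satisfies $\lambda_1(M(Y))\le\rho_L(M)+\eps$ with probability at least $e^{-\eps n}$. For large $n$, it also satisfies $\lambda_1(M(Y))\le\rho_{\lceil C\log\log n\rceil}(M)+\eps$ with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{gauge} and Theorem~\ref{main}(ii). For the second, use Theorem~\ref{main}(i) with $m$ of order $\log n$, and bound $\lambda^{(m)}$ by Proposition~\ref{witness}(c) with $\ell$ of order $\log m$.
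\end{proof}

Pure noise thus creates no outliers beyond those of small balls, whatever the graph and the matrix. For the adjacency matrix of a nearly tree-like regular graph, with a larger radius, the second claim is the theorem of~\cite{MOP}.

\subsection{From outliers to communities}
We now prove Theorem~\ref{detect}. We drop the index $n$ and let $D$ bound the degrees of $G^t$. By covariance $M(Y)=\sigma M(\xi)\sigma$, so (\ref{robust}) holds for the local matrix $H=M(\xi)$.

We may assume $\eps<1$. Put $\eps_1=\eps/5$ and $\mu=\rho+3\eps_1$. Fix a smooth $h$ with values in $[0,1]$, equal to $0$ on $(-\infty,\rho+2\eps_1]$ and to $1$ on $[\mu,\infty)$. For any fixed large $\ell$, Proposition~\ref{witness}(b) applies with $\lambda=\rho+\eps_1$ once $n$ is large. Hence there are $\kappa_n>0$ with
\begin{equation}\label{thin}
\max_{y,v}|h(M(y))e_v|\le\kappa_n\to0.
\end{equation}

Given a radius $r$, let $E_v$ be the set of edges assigned to nodes within distance $r$ of $v$ in $G^t$. List the subsets of $E_v$ as $S_{v,1},\dots,S_{v,J}$, with $J$ constant and repetitions allowed. For a function $g$, let $L_j^g(y)$ be the matrix whose row $v$ is row $v$ of $g(M(y^{S_{v,j}}))$. By (\ref{stab2}), (\ref{thin}) and covariance,
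\begin{equation}\label{L}
\|L_j^g\|\le C\|g\|_*,\qquad\Tr\big(L_j^h(L_j^h)^\top\big)\le\kappa_n^2n,\qquad L_j^g(Y)=\sigma L_j^g(\xi)\sigma.
\end{equation}
So $L_j^h(Y)$ is close to a matrix of rank $o(n)$. The next lemma shows that it nevertheless sees the labels.

\begin{lemma}\label{sees}
There are constants $r$ and $c_0>0$ such that for all large $n$, some $j\le J$ and some deterministic $\tau\in\{\pm1\}^V$ satisfy $\EE|L_j^h(\xi)^\top\tau|^2\ge c_0n$.
\end{lemma}

\begin{proof}
Suppose that (\ref{robust}) holds. Starting from $U=V$, apply Proposition~\ref{witness}(a) to $H[U]$ with accuracy $\eps_1$. Remove from $U$ the support of the resulting vector and its neighbors in $G^t$. Repeat until more than $\eps n$ nodes have been removed. The vectors so obtained have disjoint, non-adjacent supports and Rayleigh quotients at least $\mu+\eps_1$. Their sum $z\in[-1,1]^V$ satisfies
\[
\ip{z}{(H-\mu)z}\ge\eps_1|z|^2\ge\gamma' n
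\]
for a constant $\gamma'>0$.

Apply Theorem~\ref{transport} with $N=V$, $k=n$ and $\delta=\gamma'/(2+2|\mu|)$; this defines $r$. Since (\ref{robust}) has probability at least $\eps$, we can freeze the first sample at a value for which (\ref{robust}) holds and (\ref{concl}) has conditional probability $1-o(1)$. Rename the second sample $\xi$. By (\ref{excess}), we obtain an $r$-local vector $f(\xi)$ with bounded entries and $\EE\ip{f}{(H-\mu)f}\ge\gamma' n/3$. On the spectrum of $H$ we have $x-\mu\le(2D+2)h(x)$. Therefore
\begin{equation}\label{fhf}
\EE\ip{f}{h(H)f}\ge\frac{\gamma' n}{6D+6}.
\end{equation}

For an edge set $S$, the likelihood ratio $w_S(\xi)=\prod_{e\in S}(1-\theta\xi_e)/(1+\theta\xi_e)$ satisfies $\EE[w_S(\xi)X(\xi)]=\EE X(\xi^S)$ for every $X$. Because $0<\theta<1$, the functions $1$ and $(1-\theta x)/(1+\theta x)$ span all functions of a sign $x$. Hence $f_v=\sum_ja_{v,j}w_{S_{v,j}}$ with bounded coefficients, and
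\[
\EE\ip{f}{h(H)f}=\sum_{v,j}a_{v,j}\,\EE\big(h(M(\xi^{S_{v,j}}))\,f(\xi^{S_{v,j}})\big)_v.
\]
The vectors $f(\xi^{S_{v,j}})$ and $f(\xi)$ differ in a bounded number of coordinates. By (\ref{thin}), the right-hand side thus equals $\sum_{v,j}a_{v,j}\EE(L_j^h(\xi)f(\xi))_v+o(n)$.

By (\ref{fhf}), some $j$ has $\sum_v|\EE(L_j^hf)_v|=\Omega(n)$. Let $\tau_v$ be the sign of $\EE(L_j^hf)_v$. Then $\EE\ip{(L_j^h)^\top\tau}{f}=\Omega(n)$. Since $|f|^2=O(n)$, Cauchy--Schwarz concludes.
\end{proof}

We finish by sprinkling, a standard device for percolation on expanders~\cite{ABS}. We use the following result of Alon and Naor~\cite{AN}. There are an absolute constant $\alpha\in(0,1]$ and a polynomial-time algorithm which, given a real matrix $A$, finds sign vectors $x,y$ such that $\ip{x}{Ay}$ is at least $\alpha$ times its maximum over all sign vectors.

\begin{proof}[Proof of Theorem~\ref{detect}]
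We shall choose a large integer $m$, then a small $\eta\in(0,1)$, then a polynomial $p$ with $\|h-p\|_*\le\eta$. The constants $c_1,c_2,C,C_1$ below depend on none of these.

\emph{Splitting the data.} Define $\hat\theta>0$ by $(\theta+\hat\theta)/(1+\theta\hat\theta)=\theta'$. From an observation of strength $\theta'$ we simulate observations $Y_e,\hat Y_e$ of strengths $\theta,\hat\theta$ that are independent given $\sigma$. With probability $(1+\theta\hat\theta)/2$, set both equal to the given observation. Otherwise, multiply it by an independent sign so as to reduce its strength to $(\theta-\hat\theta)/(1-\theta\hat\theta)$, call the result $Y_e$, and set $\hat Y_e=-Y_e$.

\emph{A matrix of small effective rank.} The matrices $K_j=\EE[L_j^p(\xi)L_j^p(\xi)^\top]$ are positive semidefinite. Their entries involve a bounded number of signs, so they can be computed in polynomial time. By Lemma~\ref{sees} and (\ref{L}), for small $\eta$ some $j$ and $\tau$ satisfy $\ip{\tau}{K_j\tau}\ge c_0n/4$. Note that $\ip{x}{K_jy}\le\max\{\ip{x}{K_jx},\ip{y}{K_jy}\}$. So the Alon--Naor algorithm finds $j$ and $\tau$ with $\ip{\tau}{K_j\tau}\ge c_1n$, where $c_1=\alpha c_0/4$. Viewing $\tau$ as a diagonal matrix, put
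\[
Q=\tau L_j^p(Y)L_j^p(Y)^\top\tau.
\]
By (\ref{L}), $\|Q\|\le C_1$ and $\ip{\sigma}{Q\sigma}=|L_j^p(\xi)^\top\tau|^2$. The latter is a sum of bounded local functions of $\xi$, so it is at least $c_1n/2$ with high probability.

Also by (\ref{L}), $Q$ is within $C\eta$ in norm of a positive semidefinite matrix of trace $o(n)$. So only $o(n)$ of its eigenvalues exceed $(C+1)\eta$. A volume bound in their eigenspace shows that the set $\{Qx:x\in\{\pm1\}^V\}$ has a $C\eta\sqrt n$-dense subset $\mathcal X$ of size $e^{o(n)}$. The entries of the vectors $Qx$ are bounded by a constant depending on $p$.

\emph{Using the second sample.} Let $\Delta$ be the Laplacian of $G$ and $P=I-\Delta/(2D)$, so that $\|P^m-\II\II^\top/n\|\le(1-g_0/(2D))^m$. Fix a shortest path $\pi_{uv}$ in $G$ for each pair of nodes, and set
\[
W_{uv}=(P^m)_{uv}\prod_{e\in\pi_{uv}}\big(\hat Y_e/\hat\theta\big).
\]
Then $\EE(W\mid\sigma,Y)=\sigma P^m\sigma$ and $\|W\|\le\hat\theta^{-m}$.

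Condition on $(\sigma,Y)$. For $a,b\in\mathcal X$, each sign $\hat Y_e$ has bounded influence on $\ip{a}{Wb}$. By the bounded differences inequality, $\ip{a}{Wb}$ is within $\eta n$ of its mean, except with probability $e^{-\Omega(n)}$. Take a union bound over $\mathcal X^2$. With high probability, for all sign vectors $x,y$,
\[
\Big|\ip{x}{QWQy}-\frac1n\ip{\sigma}{Qx}\ip{\sigma}{Qy}\Big|\le\Big(C_1^2\big(1-g_0/(2D)\big)^m+C\hat\theta^{-m}\eta\Big)n.
\]
We choose $m$, and then $\eta$, so that the right-hand side is at most $\alpha c_1^2n/16$.

\emph{Rounding.} Taking $x=y=\sigma$ shows that the maximum of $\ip{x}{QWQy}$ is at least $3c_1^2n/16$. The Alon--Naor algorithm applied to $QWQ$ therefore returns $x,y$ with $\ip{\sigma}{Qx}\ip{\sigma}{Qy}\ge\alpha c_1^2n^2/8$. Since $|\ip{\sigma}{Qy}|\le C_1n$, we get $|\ip{\sigma}{Qx}|\ge c_2n$.

Let $b$ be $Qx$ with its entries truncated to $[-T,T]$, where $T=2C_1^2/c_2$. As $|Qx|^2\le C_1^2n$, we have $|\ip{\sigma}{b}|\ge c_2n/2$. Draw independent signs $\hat\sigma_v$ with means $b_v/T$. With high probability $|\ip{\sigma}{\hat\sigma}|\ge c_2n/(3T)$.
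\end{proof}

\subsection{From covariant matrices to group representations}
\begin{proof}[Proof of Theorem~\ref{groups}]
If $\Gamma$ is finite, so is $\tilde\Gamma$, and its regular representation suffices. Assume that $\Gamma$ is infinite, and let $x_1,\dots,x_d$ generate $\mathsf F$ freely. For a quotient $V$ of $\Gamma$, consider the Cayley graph with an edge $(v,i)$ joining $v$ to $x_iv$ for all $v$ and $i$. A signing $y$ of its edges defines a representation of $\mathsf F$ by
\[
\pi_y(x_i)e_v=y_{(v,i)}e_{x_iv}.
\]
Elements of $\mathsf N$ act by diagonal sign matrices, so $\pi_y$ factors through $\tilde\Gamma$. For self-adjoint $b\in\RR[\tilde\Gamma]$, the matrix $\pi_y(b)$ is, after rescaling, covariant of bounded range. The scale and the range do not depend on $V$.

\emph{Norms on balls.} For $V=\Gamma$, the representation $\pi_y$ permutes the coordinate lines transitively, with stabilizer $\mathsf N/\mathsf N^2$. It is thus induced from a character of that abelian group. A representation induced from an amenable subgroup is weakly contained in the regular representation~\cite[Appendices F and G]{BHV}. That is, $\|\pi_y(b)\|\le\|b\|_\reg$.

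By residual finiteness, there are finite quotients $V$ whose balls of any prescribed radius are isomorphic to those of $\Gamma$, as labeled graphs. We call such quotients \emph{deep}. For any $L$, every deep enough quotient satisfies
\begin{equation}\label{deep}
\rho_L\big(\pi_\cdot(b)\big)\le\|b\|_\reg.
\end{equation}

\emph{Traces.} Let $Y$ be a uniform signing of a deep quotient with $n$ elements, and let $w\in\mathsf F\setminus\mathsf N^2$. If $w\notin\mathsf N$, the diagonal of $\pi_Y(w)$ is zero. Suppose $w\in\mathsf N$. The group $\mathsf N/\mathsf N^2$ is the first homology modulo $2$ of the Cayley graph of $\Gamma$. So the closed walk spelled by $w$ from any node crosses some edge an odd number of times, and each diagonal entry has mean zero. By the bounded differences inequality, for $\eta>0$,
\begin{equation}\label{trace}
\PP\big(|\Tr\pi_Y(w)|>\eta n\big)\le2e^{-c_1n},\qquad c_1=c_1(w,\eta)>0.
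\end{equation}

\emph{Choice of a signing.} Fix $\eta>0$, non-zero $a_1,\dots,a_q\in\mathbb Q[\tilde\Gamma]$ and non-trivial $w_1,\dots,w_q\in\tilde\Gamma$. Choose $m$ with $(q+1)^{1/(2m)}\le1+\eta$, and let
\[
b=\sum_{i=1}^q\frac{(a_i^*a_i)^m}{\|a_i\|_\reg^{2m}},\qquad\text{so that}\quad\|b\|_\reg\le q.
\]
Apply the first claim of Corollary~\ref{null}, with $\eps$ small and less than all the constants $c_1(w_i,\eta)$. By (\ref{deep}), on every deep enough quotient $\lambda_1(\pi_Y(b))\le q+1$ with probability at least $e^{-\eps n}$. For large $n$ this exceeds the total probability of the events in (\ref{trace}). Hence some signing $y$ satisfies, for all $i$,
\[
\|\pi_y(a_i)\|\le(1+\eta)\|a_i\|_\reg,\qquad|\Tr\pi_y(w_i)|\le\eta n.
\]

Exhausting $\mathbb Q[\tilde\Gamma]$ and $\tilde\Gamma$ while $\eta\to0$ gives a sequence $\pi_j$. By density, $\limsup\|\pi_j(a)\|\le\|a\|_\reg$ for all real $a$. For complex $a$, the real and imaginary parts give this bound with an extra factor $2$. Applying it to $(a^*a)^m$ and letting $m\to\infty$ removes the factor.

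Conversely, $\|\pi_j(a)\|^{2m}$ is at least the normalized trace of $\pi_j((a^*a)^m)$. This trace converges to the coefficient of the identity in $(a^*a)^m$, whose $2m$-th root tends to $\|a\|_\reg$ as $m\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:5}
At bounded degree, the weak Ramanujan property is a consequence of independence and locality alone. Tree-like geometry is useful for evaluating $\Lambda_r$, but is not needed to exclude other eigenvalues.

Three limitations remain. Our constants are very large, and the method gives no useful rate of convergence. The underlying graph must have bounded degree, so the mean-field block model, in which every pair of nodes is a potential edge, is not covered as such. Finally, Theorem~\ref{detect} gives a sufficient condition for efficient detection. We do not know whether, on every expander, robust outliers appear as soon as detection is information-theoretically possible.

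\appendix
\section{Proof of Proposition~\ref{witness}}
\begin{proof}
(a) Let $x$ be a top unit eigenvector and let $\tau$ be uniform on $[0,1)$. Group the nodes of the support of $x$ according to the value of $\lfloor\log_K|x_v|+\tau\rfloor$. Two entries of moduli $a\ge b>0$ are separated with probability at most $\log(a/b)/\log K$, and $2ab\log(a/b)\le a^2+b^2$. So the edges between different groups contribute to $\ip{x}{Hx}$ at most $D/\log K=\eps$ in expectation. For some $\tau$, the restriction of $x$ to some group therefore has Rayleigh quotient at least $\lambda_1(H)-\eps$. Rescale it so that its largest entry has modulus $1$.

(b) Let $M=H+(D+1)I$, which is positive semidefinite, and let $\nu=\lambda+D+1$. Then $0<\nu\le2D+3$, so $\beta\nu\le\nu+\eps$. The vector $M^\ell e_v$ can be computed inside $M[B(v,\ell)]$, which gives $|M^\ell e_v|\le\nu^\ell$. By the spectral theorem, $|h(H)e_v|\le(\nu+\eps)^{-\ell}|M^\ell e_v|\le\beta^{-\ell}$.

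(c) We prove more. Suppose that $|W\cap B(v,\ell)|\le\beta^\ell$ for all $v\in W$, and let $y$ be a unit vector supported in $W$. By Jensen's inequality, the row sum bound and Cauchy--Schwarz,
\[
\ip{y}{My}^\ell\le\ip{y}{M^\ell y}\le\max_{v\in W}\sum_{u\in W}|(M^\ell)_{vu}|\le\beta^{\ell/2}\nu^\ell.
\]
Hence $\lambda_1(H[W])\le\lambda+\eps$.

(d) Write $\mathcal E(z)=\ip{z}{(H-\lambda-2\eps)z}$. Part (a) gives a vector $z_0$, with support $U$, such that $\mathcal E(z_0)\ge2\eps|z_0|^2$ and $|z_0|^2\ge|U|/K^2$. Let
\[
T=\{v\in U:|U\cap B(v,\ell)|>\beta^\ell\}.
\]
An edge leaves $B(T,j)$ for at most one value of $j$. So for some $j\in\{0,\dots,\ell-1\}$, the edges leaving $B(T,j)$ contribute at most $D|z_0|^2/\ell\le\eps|z_0|^2$ to $\mathcal E(z_0)$. Let $z_1$ be the restriction of $z_0$ to $B(T,j)$. The proof of (c), applied to $W=U\setminus T$, shows that $\mathcal E(z_0-z_1)\le0$. Therefore
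\[
\mathcal E(z_1)\ge\eps|z_0|^2\ge\gamma|U|.
\]
In particular $T$ is non-empty.

Take a maximal subset of $T$ whose nodes are at mutual distance more than $2\ell$, and split it into its $(6\ell+1)$-connected components $Z_i$. The sets $N_i=B(Z_i,3\ell)$ cover the support of $z_1$. They are disjoint and no edge joins two of them, so $\mathcal E(z_1)=\sum_i\mathcal E(z_1\II_{N_i})$.

Let $k_i=|U\cap N_i|$. Since $\sum_ik_i\le|U|$, some $i$ satisfies $\mathcal E(z_1\II_{N_i})\ge\gamma k_i$. The balls $B(v,\ell)$, $v\in Z_i$, are disjoint and each contains more than $\beta^\ell$ nodes of $U$. Thus $|Z_i|\le\beta^{-\ell}k_i$, as required.
\end{proof}

\section{Proof of Lemma~\ref{stab}}
\begin{proof}
Write $H=H(\omega)$ and $H_a=H(\omega^{(a)})$. The matrix $H_a-H$ is symmetric, has norm at most $2(D+1)$, and its rows vanish outside $B(V_a,R+1)$. Each node lies in at most $D^{R+2}$ of these sets. Hence for every complex vector $x$,
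\[
\sum_a|(H_a-H)x|^2\le C_0^2|x|^2,\qquad C_0^2=4(D+1)^2D^{R+2}.
\]
Duhamel's formula reads
\[
e^{itH_a}-e^{itH}=i\int_0^te^{i(t-u)H_a}(H_a-H)e^{iuH}\,du.
\]
With Minkowski's inequality, it gives $\big(\sum_a|(e^{itH_a}-e^{itH})z|^2\big)^{1/2}\le C_0|t||z|$.

Multiply $g$ by a fixed smooth cutoff that equals $1$ on $[-D-1,D+1]$ and is supported in $[-D-2,D+2]$. This changes neither $g(H)$ nor $g(H_a)$. We can then write $g(x)=\int e^{itx}\hat g(t)\,dt$, with $|\hat g(t)|\le C(D)\|g\|_*(1+|t|)^{-3}$. A second use of Minkowski's inequality gives (\ref{stab1}).

Each node lies in at most $D+1$ of the sets $B(V_a,1)$. So the left-hand side of (\ref{stab2}) is at most $2(D+1)|g(H)z|^2$ plus twice the left-hand side of (\ref{stab1}).
\end{proof}

\section{Proof of Theorem~\ref{main}(iii)}
\begin{proof}
Let $\varphi$ attain $\Lambda_r$, normalized so that $\EE|\varphi|^2=n$. Let $\mathcal A$ be the transitive group, acting by permutation matrices. Equivariance means that $H(a\omega)=aH(\omega)a^{-1}$ for $a\in\mathcal A$. Define the positive semidefinite matrix
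\[
K(\omega)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}a^{-1}\varphi(a\omega)\varphi(a\omega)^\top a.
\]
Then $\EE\Tr(HK)=\Lambda_rn$, and $\EE K_{vv}=1$ for all $v$ by transitivity. The entry $K_{uv}$ depends only on the variables in $B(u,r)\cup B(v,r)$. Every configuration on a ball of radius $r$ has probability at least $p_0^{D^{r+1}}$. So the diagonal entries of $K$, and hence all its entries, are bounded by $p_0^{-D^{r+1}}$.

It follows that $\Tr((H-\Lambda_r+\eps)K)$ has mean $\eps n$, and changes by a bounded amount when one variable changes. By the bounded differences inequality, it is positive with probability at least $1-e^{-c'n}$. When it is positive, $\lambda_1(H)>\Lambda_r-\eps$.
\end{proof}
\end{document}
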